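# Estimating Bergsma's covariance: An elementary proof of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kappara, Bose and Bhattacharjee (2022) showed that three estimates of Bergsma's covariance $\kappa(X,Y)$ have a common normal limit when $\mathbb E[X^2Y^2]<\infty$. We give a short, self-contained proof. Its probabilistic input is the variance of a sample mean and the central limit theorem for i.i.d. real variables. It needs no theory of $U$-statistics, no weak convergence in a function space, and no exact relation between the estimates. The moment condition is relaxed to $\mathbb E|XY|<\infty$. The limits under independence are recovered as a complement.

## 1 Introduction

Bergsma (2006) defined a covariance $\kappa$ of two real random variables that vanishes exactly when they are independent. It is one quarter of the squared distance covariance of Székely, Rizzo and Bakirov (2007). He proposed two estimates, $\hat\kappa$ and $\tilde\kappa$, and found their limits under independence. Kappara, Bose and Bhattacharjee (2022), henceforth KBB, added a third estimate $\kappa^*$. Their main result, Theorem 3, gives the asymptotic normality of all three under dependence. The definitions are in Section 2.

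Two routes to such results are known. The first uses the central limit theorem of Hoeffding (1948) for $U$-statistics. KBB project four $U$-statistics to handle $\kappa^*$, and reach the other estimates through exact identities. Edelmann, Terzer and Richards (2022) treat the unbiased estimate of squared distance covariance as one $U$-statistic of order four.

The second route writes the statistic as a squared norm and expands the square. This device goes back at least to Chapman (1958), and Baringhaus, Ebner and Henze (2017) give a general form. The work closest to ours is Diz-Castro, Febrero-Bande and González-Manteiga (2026, Theorem 2). They obtain the normal limit of the kernel analogue of $\hat\kappa$, for weakly dependent data, from a central limit theorem in a tensor product of reproducing kernel Hilbert spaces.

We also expand a square, but we use neither of these central limit theorems. The linear term is an average of i.i.d. real variables, and the remainder is controlled by integrating the variances of three sample means. In Section 3 we identify the linear term, and show by counting indices that the three estimates differ by $O(1/n)$. Section 4.1 completes the proof.

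The remaining material is not needed for the main theorem. Section 4.2 and Appendix A treat the independent case, and Section 5 compares the proofs.

## 2 Bergsma's covariance and its estimates

Let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be i.i.d. with distribution function $F_{12}$ and marginals $F_1,F_2$. Throughout, $X$ and $Y$ have finite means, as the definitions in KBB require, and $n\ge3$. No continuity is assumed.

For $Z\sim F$ with finite mean, put $g_F(z):=\mathbb E|z-Z|$, $g(F):=\mathbb E g_F(Z)$, and
$$h_F(z,z'):=-\tfrac12\big[|z-z'|-g_F(z)-g_F(z')+g(F)\big].$$
Bergsma's covariance is
$$\kappa:=\mathbb E\big[h_{F_1}(X_1,X_2)\,h_{F_2}(Y_1,Y_2)\big].$$

Write $g_1:=g_{F_1}$, $g_2:=g_{F_2}$, $p_{ij}:=|X_i-X_j|$ and $q_{ij}:=|Y_i-Y_j|$. Let
$$\mu_1:=\mathbb Ep_{12},\quad \mu_2:=\mathbb Eq_{12},\quad \mu_{12}:=\mathbb E[p_{12}q_{12}],\quad \mu_3:=\mathbb E[p_{12}q_{13}]=\mathbb E[g_1(X)g_2(Y)].$$
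These are finite when $\mathbb E|XY|<\infty$. Indeed, for all indices, distinct or not,
$$\mathbb E[p_{ij}q_{kl}]\le M:=4\max\{\mathbb E|XY|,\ \mathbb E|X|\,\mathbb E|Y|\}.\tag{2.1}$$

Let $U_1,U_2,U_{12},U_3$ be the averages of $p_{ij}$, $q_{ij}$, $p_{ij}q_{ij}$, $p_{ij}q_{ik}$ over ordered tuples of distinct indices from $\{1,\dots,n\}$. Let $V_1,V_2,V_{12},V_3$ be the averages over all tuples. With $\hat F_1,\hat F_2,\hat F_{12}$ the empirical distribution functions, put
$$p'_{ij}:=g_{\hat F_1}(X_i)+g_{\hat F_1}(X_j)-g(\hat F_1),\qquad q'_{ij}:=g_{\hat F_2}(Y_i)+g_{\hat F_2}(Y_j)-g(\hat F_2),$$
and $c:=n/(n-1)$. In this notation the three estimates are
$$\begin{aligned}
\hat\kappa&:=\frac1{4n^2}\sum_{i,j}(p_{ij}-p'_{ij})(q_{ij}-q'_{ij}),\\
\tilde\kappa&:=\frac1{4n(n-1)}\sum_{i\ne j}(p_{ij}-cp'_{ij})(q_{ij}-cq'_{ij}),\\
\kappa^*&:=\tfrac14\big[U_{12}-2U_3+U_1U_2\big].
\end{aligned}$$
Note that $\hat\kappa$ and the four $V$'s are the values of $\kappa$ and the four $\mu$'s at the distribution $\hat F_{12}$.

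## 3 A direct look at $\kappa$ and its estimates

### 3.1 Two expressions for $\kappa$

Norms and inner products are those of $L^2(\mathbb R)$ or $L^2(\mathbb R^2)$ with Lebesgue measure. Define
$$a_x(s):=\mathbf 1(x\le s)-F_1(s),\qquad b_y(t):=\mathbf 1(y\le t)-F_2(t),\qquad w_{x,y}(s,t):=a_x(s)b_y(t),$$
$$D(s,t):=\mathbb E\,w_{X,Y}(s,t)=F_{12}(s,t)-F_1(s)F_2(t).$$
We also need $\psi(x,y):=\mathbb E[h_{F_1}(x,X)h_{F_2}(y,Y)]$ and, when $\mathbb E|XY|<\infty$,
$$\begin{aligned}H(x,y):={}&\mathbb E\big[|x-X||y-Y|\big]+\mu_1g_2(y)+\mu_2g_1(x)\\&-\mathbb E\big[|x-X|\,g_2(Y)\big]-\mathbb E\big[g_1(X)\,|y-Y|\big]-g_1(x)g_2(y).\end{aligned}$$

The formula $\kappa=\|D\|^2$ below, and the use of indicators to obtain it, are due to Bergsma (2006). The three-term formula appears in Székely et al. (2007) and in KBB. We prove both along with the facts about $\psi$.

**Lemma 1.**

*(i) We have $\psi(x,y)=\langle D,w_{x,y}\rangle$ and $\kappa=\mathbb E\psi(X,Y)=\|D\|^2<\infty$.*

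*(ii) If $\mathbb E|XY|<\infty$, then $4\psi=H+\mu_3-\mu_1\mu_2$ and $4\kappa=\mu_{12}-2\mu_3+\mu_1\mu_2$.*

*Proof.* (i) Up to sign, $a_x-a_{x'}$ is the indicator of the interval between $x$ and $x'$. So
$$|x-x'|=\int\big(a_x(s)-a_{x'}(s)\big)^2ds.$$
Put $x'=X$ and take expectations under the integral. Since $\mathbb Ea_X(s)=0$, this gives $g_1(x)=\|a_x\|^2+\mathbb E\|a_X\|^2$. Averaging over $x$ as well, we find
$$\mathbb E\|a_X\|^2=\mu_1/2,\qquad \|a_x\|^2=g_1(x)-\mu_1/2.\tag{3.1}$$
Hence
$$\langle a_x,a_{x'}\rangle=\tfrac12\big[\|a_x\|^2+\|a_{x'}\|^2-|x-x'|\big]=h_{F_1}(x,x').$$
The same holds for $b$, and therefore
$$h_{F_1}(x,x')\,h_{F_2}(y,y')=\langle w_{x,y},w_{x',y'}\rangle.$$
Integrating against $F_{12}$, first in $(x',y')$ and then in $(x,y)$, gives (i). Fubini's theorem applies by the Cauchy–Schwarz inequality, since $\mathbb E\|w_{X,Y}\|=\mathbb E[\|a_X\|\|b_Y\|]\le\sqrt{\mu_1\mu_2}/2$.

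(ii) The variable $-2h_{F_1}(x,X)$ is $|x-X|-g_1(X)$ minus its mean $g_1(x)-\mu_1$, and similarly for $Y$. Thus $4\psi$ is a covariance:
$$4\psi(x,y)=\mathbb E\big[(|x-X|-g_1(X))(|y-Y|-g_2(Y))\big]-(g_1(x)-\mu_1)(g_2(y)-\mu_2).$$
Multiplying out gives $H+\mu_3-\mu_1\mu_2$. The six terms of $H(X_1,Y_1)$ have means $\mu_{12}$, $\mu_1\mu_2$, $\mu_1\mu_2$, $-\mu_3$, $-\mu_3$, $-\mu_3$. The formula for $\kappa=\mathbb E\psi(X,Y)$ follows. ∎

### 3.2 Relation between the three estimates

Put $D_n(s,t):=\hat F_{12}(s,t)-\hat F_1(s)\hat F_2(t)$. Lemma 1, applied to the distribution $\hat F_{12}$, gives
$$\hat\kappa=\|D_n\|^2=\tfrac14\big[V_{12}-2V_3+V_1V_2\big].\tag{3.2}$$
The other two estimates are handled by the familiar observation that few tuples have a repeated index (compare Serfling, 1980, Section 5.7.3).

**Lemma 2.** *If $\mathbb E|XY|<\infty$, then $\mathbb E|\kappa^*-\hat\kappa|+\mathbb E|\tilde\kappa-\hat\kappa|=O(1/n)$.*

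*Proof.* Consider random variables indexed by $I=\{1,\dots,n\}^m$, $m\le4$, whose $L^1$ norms are bounded uniformly in the index and in $n$. Let $J\subset I$ omit only tuples with a repeated index. The weights in the averages over $I$ and over $J$ have total absolute difference $2(1-|J|/|I|)\le12/n$. So the two averages differ by $O(1/n)$ in $L^1$.

By (2.1) this applies to $p_{ij}q_{ij}$, to $p_{ij}q_{ik}$, and to $p_{ij}q_{kl}$, the last with $J=\{i\ne j,\ k\ne l\}$. Thus $U_{12}-V_{12}$, $U_3-V_3$ and $U_1U_2-V_1V_2$ are $O(1/n)$ in $L^1$. By (3.2), so is $\kappa^*-\hat\kappa$.

Each of $p'_{ij}$ and $q'_{ij}$ is a signed sum of three averages of distances. By (2.1), the summand $(p_{ij}-cp'_{ij})(q_{ij}-cq'_{ij})$ of $\tilde\kappa$ is therefore a quadratic in $c$ whose coefficients have $L^1$ norm at most $9M$. Replace $c$ by $1$, and then extend the average to all pairs $(i,j)$. Each step costs $O(1/n)$ in $L^1$, and the result is $\hat\kappa$. ∎

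## 4 Asymptotic behavior of the estimates

### 4.1 Dependent case: the normal limit

**Theorem 1.** *Suppose that $X$, $Y$ and $XY$ are integrable. Then each of $n^{1/2}(\hat\kappa-\kappa)$, $n^{1/2}(\tilde\kappa-\kappa)$ and $n^{1/2}(\kappa^*-\kappa)$ converges in distribution to $N(0,\delta_1)$, where*
$$\delta_1=\tfrac14\operatorname{Var}H(X,Y)=4\operatorname{Var}\psi(X,Y)<\infty.$$

**Remark 4.1.** This contains Theorem 3 of KBB. Their hypothesis $\mathbb E[X^2Y^2]<\infty$ implies $\mathbb E|XY|<\infty$. Their variance is $\frac14\operatorname{Var}H(X,Y)$ term by term, because
$$\mathbb E[p_{21}q_{23}\mid X_1=x]=\mathbb E\big[|x-X|\,g_2(Y)\big],\qquad \mathbb E[p_{23}q_{21}\mid Y_1=y]=\mathbb E\big[g_1(X)\,|y-Y|\big].$$
As usual, $N(0,0)$ is the point mass at zero.

*Proof of Theorem 1.* By Lemma 2 it suffices to treat $\hat\kappa$. Let $\bar a,\bar b,\bar w$ be the sample means of $a_{X_i}$, $b_{Y_i}$, $w_{X_i,Y_i}$. The number $D_n(s,t)$ is the sample covariance of $\mathbf 1(X_i\le s)$ and $\mathbf 1(Y_i\le t)$. A covariance is unchanged by subtracting constants, so
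$$D_n(s,t)=\bar w(s,t)-\bar a(s)\bar b(t).\tag{4.1}$$
Now $\|D_n\|^2-\|D\|^2=2\langle D,D_n-D\rangle+\|D_n-D\|^2$. By (3.2), (4.1) and Lemma 1(i), this reads
$$\hat\kappa-\kappa=\frac2n\sum_{i=1}^n\big[\psi(X_i,Y_i)-\kappa\big]-2\langle D,\bar a\bar b\rangle+\|D_n-D\|^2.\tag{4.2}$$

For fixed $s$ and $t$, each of $\bar a(s)$, $\bar b(t)$ and $\bar w(s,t)-D(s,t)$ is a mean of $n$ centered i.i.d. real variables. By (3.1), $\|w_{x,y}\|^2\le g_1(x)g_2(y)$. Integrating the three variances therefore gives
$$\mathbb E\|\bar a\|^2=\frac{\mu_1}{2n},\qquad \mathbb E\|\bar b\|^2=\frac{\mu_2}{2n},\qquad \mathbb E\|\bar w-D\|^2\le\frac{\mathbb E\|w_{X,Y}\|^2}{n}\le\frac{\mu_3}n.\tag{4.3}$$
By Markov's inequality, $\|\bar a\bar b\|=\|\bar a\|\|\bar b\|=O_P(1/n)$ and $\|D_n-D\|=O_P(n^{-1/2})$. So the last two terms in (4.2) are $O_P(1/n)$.

The summands in the first term are i.i.d. and centered, and
$$\mathbb E\psi(X,Y)^2\le\|D\|^2\,\mathbb E\|w_{X,Y}\|^2\le\kappa\mu_3<\infty.$$
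The classical central limit theorem gives the limit $N(0,4\operatorname{Var}\psi(X,Y))$. By Lemma 1(ii), this variance equals $\frac14\operatorname{Var}H(X,Y)$. ∎

**Remark 4.2.** For $\hat\kappa$, identity (4.2) requires only $\mathbb E\psi(X,Y)^2<\infty$ and $\|\bar w-D\|=o_P(n^{-1/4})$. Both hold if $\mathbb E|X|^{4/3}+\mathbb E|Y|^{4/3}<\infty$, even when $\mathbb E|XY|=\infty$.

To see this, let $C$ denote finite constants. We have $\mathbb Ea_X(s)^2\le\mathbb P(|X|\ge|s|)\le C|s|^{-4/3}$, and likewise for $b$. So $|D(s,t)|\le C|st|^{-2/3}$ by Cauchy–Schwarz. Since $|a_x(s)|\le\mathbb E|\mathbf 1(x\le s)-\mathbf 1(X\le s)|$,
$$\int|a_x(s)|\,|s|^{-2/3}ds\le3|x|^{1/3}+3\,\mathbb E|X|^{1/3}.$$
By Lemma 1(i) and (3.1), both $\psi(x,y)^2$ and $\|w_{x,y}\|^{4/3}$ are then at most $C(1+|x|^{2/3})(1+|y|^{2/3})$, which is $F_{12}$-integrable. The required rate follows from the Marcinkiewicz–Zygmund law (de Acosta, 1981): centered i.i.d. elements $\xi_i$ of a separable Hilbert space with $\mathbb E\|\xi_1\|^{4/3}<\infty$ satisfy $n^{-3/4}\sum_{i\le n}\xi_i\to0$ almost surely.

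Thus $n^{1/2}(\hat\kappa-\kappa)$ still converges to $N(0,4\operatorname{Var}\psi(X,Y))$. If $X=Y$ has infinite variance, then $\mathbb E\|w_{X,Y}\|^2=\infty$ by (3.1), and the Hilbert space central limit theorem does not apply.

### 4.2 Independent case

Under independence $D=0$, so $\delta_1=0$. The next result is known: see Bergsma (2006, Theorem 4) for $\hat\kappa$ and $\tilde\kappa$, and KBB (Theorem 4) for $\kappa^*$. We deduce it from (4.1) by the standard truncation of an orthogonal series.

**Theorem 2.** *Let $X$ and $Y$ be independent with finite means. Let $\{\lambda_k\}$ and $\{\eta_l\}$ be the eigenvalues of the kernels $h_{F_1}$ on $L^2(F_1)$ and $h_{F_2}$ on $L^2(F_2)$, and let $Z_{kl}$ be i.i.d. standard normal. Then $n\hat\kappa$ converges in distribution to $\sum_{k,l}\lambda_k\eta_lZ_{kl}^2$. Both $n\tilde\kappa$ and $n\kappa^*$ converge in distribution to $\sum_{k,l}\lambda_k\eta_l(Z_{kl}^2-1)$.*

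*Proof.* Here $\mathbb E|XY|<\infty$, so (4.1) and (4.3) give $n\hat\kappa=n\|\bar w\|^2+o_P(1)$.

Define $S:L^2(\mathbb R)\to L^2(F_1)$ by $(Sf)(x)=\langle a_x,f\rangle$. By (3.1), $S$ has squared Hilbert–Schmidt norm $\mu_1/2$. The operator $SS^*$ has kernel $h_{F_1}$, and it has the same nonzero eigenvalues as $S^*S$. Hence $\sum\lambda_k=\mu_1/2$. Zero eigenvalues do not affect the statement, so we may choose an orthonormal basis $\{e_k\}$ with $S^*Se_k=\lambda_ke_k$. The variables $\langle a_X,e_k\rangle$ are then centered and uncorrelated, with variances $\lambda_k$. Choose $\{f_l\}$ for $Y$ in the same way.

By independence, the products $\langle a_X,e_k\rangle\langle b_Y,f_l\rangle$ are centered and uncorrelated, with variances $\lambda_k\eta_l$. By Parseval's identity,
$$n\|\bar w\|^2=\sum_{k,l}\Big(n^{-1/2}\sum_{i=1}^n\langle a_{X_i},e_k\rangle\langle b_{Y_i},f_l\rangle\Big)^2.$$
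The part with $k,l\le K$ converges in distribution to $\sum_{k,l\le K}\lambda_k\eta_lZ_{kl}^2$, by the multivariate central limit theorem. The rest is nonnegative with mean $\sum_{\max(k,l)>K}\lambda_k\eta_l$, which is free of $n$ and tends to zero as $K\to\infty$. This proves the claim for $\hat\kappa$.

A $U$-statistic with an integrable kernel converges almost surely to its mean (Hoeffding, 1961). Together with the proof of Lemma 2, this shows that $V_1V_2$ and $V_3$ both tend in probability to $\mu_1\mu_2=\mu_3$. By Lemma 3 in Appendix A, both $(n-2)\kappa^*$ and $(n-1)\tilde\kappa$ equal $n\hat\kappa-\mu_1\mu_2/4+o_P(1)$. Since $\mu_1\mu_2/4=\sum_{k,l}\lambda_k\eta_l$, the result follows. ∎

## 5 Discussion

The proof of Theorem 1 consists of Lemma 1, Lemma 2 and equations (4.1)–(4.3). Compared with KBB, one covariance replaces the four projections. It yields the limiting variance, the three-term formula for $\kappa$, and the empirical version of that formula. A count of repeated indices replaces the exact relations between the estimates, which matter only at the finer scale of Theorem 2. The product $p_{12}q_{12}$ is never squared, and this is why $\mathbb E|XY|<\infty$ is enough.

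The squared norm and its expansion are shared with the Hilbert space proofs. Those proofs also establish a Gaussian limit for the analogue of the whole function $n^{1/2}(D_n-D)$. Here the variance formula (4.3) takes the place of that step, and Remark 4.2 shows that the normal limit persists where the step is unavailable.

## Appendix

### A Exact relations between the estimates

The following identities are used only in Theorem 2. They are equivalent to Lemma 6 of KBB.

**Lemma 3.** *We have*
$$(n-2)\kappa^*=cn\hat\kappa-\frac{c^2}4V_1V_2,\qquad (n-1)\tilde\kappa=n\hat\kappa-\frac{c^2}4\Big[4V_3-3V_1V_2-\frac{2V_3-V_1V_2}n\Big].$$

*Proof.* Since $p_{ii}=q_{ii}=0$, we have $U_1=cV_1$, $U_2=cV_2$, $U_{12}=cV_{12}$ and $(n-2)U_3=c(nV_3-V_{12})$. Hence
$$4(n-2)\kappa^*=cn(V_{12}-2V_3)+(n-2)c^2V_1V_2.$$
The first identity follows from (3.2) and $(n-2)c^2=cn-c^2$.

The matrices $p-p'$ and $q-q'$ have zero row and column sums. They are therefore orthogonal to $q'$ and $p'$, whose entries are a function of $i$ plus a function of $j$. So for every real $\gamma$,
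$$\sum_{i,j}(p_{ij}-\gamma p'_{ij})(q_{ij}-\gamma q'_{ij})=4n^2\hat\kappa+(\gamma-1)^2\sum_{i,j}p'_{ij}q'_{ij}.$$
Taking $\gamma=0$ and using (3.2) gives $\sum_{i,j}p'_{ij}q'_{ij}=n^2(2V_3-V_1V_2)$. Now take $\gamma=c$, so that $n(\gamma-1)=c$, and subtract the diagonal terms
$$c^2\sum_ip'_{ii}q'_{ii}=c^2\sum_i\big(2g_{\hat F_1}(X_i)-V_1\big)\big(2g_{\hat F_2}(Y_i)-V_2\big)=c^2n(4V_3-3V_1V_2).$$
The left side becomes $4n(n-1)\tilde\kappa$. Division by $4n$ gives the second identity. ∎

## References

Baringhaus, L., Ebner, B. and Henze, N. (2017). The limit distribution of weighted $L^2$-goodness-of-fit statistics under fixed alternatives, with applications. *Ann. Inst. Statist. Math.* 69, 969–995.

Bergsma, W. P. (2006). A new correlation coefficient, its orthogonal decomposition and associated tests of independence. arXiv:math/0604627.

Chapman, D. G. (1958). A comparative study of several one-sided goodness-of-fit tests. *Ann. Math. Statist.* 29, 655–674.

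de Acosta, A. (1981). Inequalities for $B$-valued random vectors with applications to the strong law of large numbers. *Ann. Probab.* 9, 157–161.

Diz-Castro, D., Febrero-Bande, M. and González-Manteiga, W. (2026). Kernel-based independence and mean independence tests for weakly dependent data. arXiv:2604.28104.

Edelmann, D., Terzer, T. and Richards, D. (2022). A basic treatment of the distance covariance. arXiv:2206.10135.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19, 293–325.

Hoeffding, W. (1961). The strong law of large numbers for $U$-statistics. Institute of Statistics Mimeo Series 302, University of North Carolina.

Kappara, D., Bose, A. and Bhattacharjee, M. (2022). Assessing bivariate independence: Revisiting Bergsma's covariance. arXiv:2212.08921. Numbering follows the version dated May 29, 2023.

Serfling, R. J. (1980). *Approximation Theorems of Mathematical Statistics*. Wiley.

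Székely, G. J., Rizzo, M. L. and Bakirov, N. K. (2007). Measuring and testing dependence by correlation of distances. *Ann. Statist.* 35, 2769–2794.
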